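# A short proof of the two-pass bound for counting triangles in data streams, without a degree oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jowhari and Rahmati proved that two passes and a degree oracle suffice to approximate the number $T$ of triangles in an $m$-edge graph to relative error $\epsilon$ in $\tilde O(\epsilon^{-2}m^{3/2}/T)$ space. We give a simpler proof, which also shows that the oracle is unnecessary. The setting is theirs: the edges of a simple graph are inserted in arbitrary order, and the number of repetitions is set from advance bounds on $m$ and $T$. The proof computes two sampling probabilities and applies a Chernoff bound. It uses no vertex ordering, no charging of triangles to edges and no graph-theoretic lemma. We also recover their two bounds for an exact edge-triangle oracle, without degree queries.

## 1. Introduction

The number of triangles is a basic measure of clustering in a network. When the network is too large to store, it is natural to estimate this number in the data stream model. There, an algorithm reads the list of edges a few times and keeps only a small random sample in memory.

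Chen et al. [4] studied how predictions about the input, supplied by an oracle, can help with this task. Continuing that line of work, Jowhari and Rahmati [9, Theorem 2.1] obtained a two-pass algorithm with space $\tilde O(\epsilon^{-2}m^{3/2}/T)$ from an oracle for vertex degrees. Their algorithm ranks the vertices by degree and counts each triangle at one designated edge. It needs the oracle because it consults the ranking while it samples.

In this paper we count every triangle at all three of its vertices and rank nothing. The first pass draws two candidate triangles through one random vertex. The degree of that vertex only tells us which candidate to use and how to weight it, so it can simply be counted in the second pass.

**1.1. Preliminaries.** The input is a simple graph $G$ with $n$ vertices, $m$ edges, $T$ triangles and maximum degree $\Delta$. The degree of $u$ is $d_u$. Each pass lists every edge once, in an arbitrary order fixed in advance. A word has $O(\log n)$ bits, and $\tilde O$ hides factors logarithmic in $n$ and $1/\delta$. For $0<\epsilon,\delta<1$, we call $\hat T$ an *$(\epsilon,\delta)$-estimate* of $T$ if $\mathbb P[|\hat T-T|>\epsilon T]\le\delta$.

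As in [9], the number of repetitions depends on the parameters in the space bound, and we follow the usual convention that these are supplied in advance. An upper bound may replace $m$ or $\Delta$, and a positive lower bound may replace $T$. The space bound then holds with the same replacement. A single repetition needs no advance information.

**Definition 1.1** (Oracles [9]). A *degree oracle* reports $d_u$ for a queried vertex $u$. An *edge-triangle oracle* reports whether a queried edge lies in a triangle. Both are assumed to be exact.

We use reservoir sampling [13], which keeps a uniformly random item of a stream by letting the $i$-th item replace the stored one with probability $1/i$. Our only other tool is the following standard inequality.

**Lemma 1.2** (Chernoff bound; see [5, Theorem 1.1]). *Let $X$ take values in $[0,B]$ and have mean $\mu>0$. The average of $k\ge \frac{3B}{\epsilon^2\mu}\ln\frac2\delta$ independent copies of $X$ is an $(\epsilon,\delta)$-estimate of $\mu$.*

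**1.2. Previous Work.** Table 1 lists the closest streaming results.

**Table 1.** Earlier algorithms whose space depends on $m^{3/2}/T$.

| Ref. | Space | Pass | Order | Oracle |
|---|---|---|---|---|
| [10] | $\tilde O(\sqrt m+\epsilon^{-2}m^{3/2}/T)$ | 3 | grouped by vertex | – |
| [11] | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 3 | arbitrary | degree |
| [3] | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 4 | arbitrary | – |
| [7] | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 3 | arbitrary | – |
| [9] | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 2 | arbitrary | degree |

The individual ingredients of our algorithm are known. Kolountzakis et al. [10, Section 3.2], building on Alon, Yuster and Zwick [2], search for the triangles at a vertex among its pairs of neighbors if its degree is at most $\sqrt m$, and among all edges otherwise. Fichtenberger, Gao and Peng [6] reach a high-degree vertex as an endpoint of a random edge. The streaming version of their method [7] prepares samples for both degree cases and chooses between them afterwards. Drawing an edge and then a later adjacent edge is the neighborhood sampling of Pavan et al. [12], a relative of the frequency-moment estimator in [1]. Weighting a sample by its inverse probability goes back to Horvitz and Thompson [8].

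Our contribution is to combine these ideas around a single random vertex. All sampling then fits into the first pass, and the degree ordering used in [3, 6, 7, 9] is no longer needed. We know of no earlier oracle-free algorithm that attains this space bound in two passes over an arbitrary-order stream for all values of $T$.

**1.3. Our Results.** Table 2 lists the theorems, numbered as in [9]. The main one is Theorem 2.1. It implies the corresponding theorem of [9], since an algorithm may ignore its oracle.

**Table 2.** Results proved here, for insertion-only streams in arbitrary order.

| Theorem | Space | Pass | Oracle in [9] | Oracle here |
|---|---|---|---|---|
| 2.1 | $\tilde O(\epsilon^{-2}m^{3/2}/T)$ | 2 | degree | none |
| 2.2 | $\tilde O(\epsilon^{-2}\Delta)$ | 1 | edge-triangle | edge-triangle |
| 2.3 | $\tilde O(\epsilon^{-2}\sqrt m)$ | 2 | both | edge-triangle |

The proof of Theorem 2.1 in [9] orders the vertices by degree, breaks ties, and charges each triangle to the edge opposite its highest vertex. It then bounds a variance using a lemma from [3], which says that a vertex has at most $\sqrt{2m}$ higher neighbors. In our proof, the single comparison $d_u\le\sqrt m$ takes the place of the ordering, the charging, the lemma and the oracle. The required bound on the estimator can be read directly from the algorithm.

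## 2. Algorithms

We first prove the main theorem and then turn to the edge-triangle oracle.

**2.1. An algorithm with no oracle.** A triangle through $u$ is determined by its side opposite to $u$. This side is both a pair of neighbors of $u$ and an edge of $G$. Algorithm 1 makes one guess of each kind.

---

**Algorithm 1.** One repetition of the 2-pass algorithm.

*Pass 1:*

1. Count the edges to obtain $m$. Pick a uniformly random edge and orient it by a fair coin as $(u,v)$.
2. Let $c$ be the number of edges at $u$ that arrive after $\{u,v\}$. If $c>0$, pick one of them, $\{u,w\}$, uniformly.
3. Independently, pick a uniformly random edge $\{x,y\}$.

*Pass 2:*

4. Count $d_u$, and record which of $\{v,w\}$, $\{u,x\}$, $\{u,y\}$ are edges.
5. **If** $d_u\le\sqrt m$ and $uvw$ is a triangle, **return** $X=2mc$.
6. **If** $d_u>\sqrt m$ and $uxy$ is a triangle, **return** $X=2m^2/d_u$.
7. Otherwise **return** $X=0$.

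---

Lines 1–3 run simultaneously, with one reservoir each and independent coins. Whenever line 1 replaces its edge, line 2 restarts its reservoir and its counter. At the end of the pass, that reservoir has therefore seen exactly the edges at $u$ that follow the final choice of $\{u,v\}$. If $c=0$, there is no $w$ and the test in line 5 fails. One repetition stores $O(1)$ words.

**Theorem 2.1.** *For an insertion-only edge stream in arbitrary order with $T\ge1$, an $(\epsilon,\delta)$-estimate of $T$ can be computed in two passes, with no oracle, using $O\big(\frac{m^{3/2}}{\epsilon^2T}\log\frac2\delta\big)$ words. Here $m$ and $T$ stand for the bounds supplied as in Section 1.1.*

*Proof.* A *corner* is a triangle with one marked vertex, so there are $3T$ corners. When Algorithm 1 returns in line 5 or 6, we say that it *finds* the triangle named there, marked at $u$. It finds at most one corner, and it returns $0$ if it finds none.

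Fix a corner $abb'$ marked at $a$, labeled so that $\{a,b\}$ arrives before $\{a,b'\}$ in the first pass. Let $p$ be the probability of finding it.

- If $d_a\le\sqrt m$, it is found exactly when $(u,v)=(a,b)$ and $w=b'$. The number $c$ of edges at $a$ after $\{a,b\}$ satisfies $1\le c\le\sqrt m$, so
$$p=\frac1{2m}\cdot\frac1c\ \ge\ \frac1{2m^{3/2}}.$$

- If $d_a>\sqrt m$, it is found exactly when $u=a$ and $\{x,y\}=\{b,b'\}$. Since $d_a$ of the $2m$ oriented edges start at $a$,
$$p=\frac{d_a}{2m}\cdot\frac1m\ \ge\ \frac1{2m^{3/2}}.$$

In both cases the value returned on finding the corner is $1/p$. Each corner thus contributes exactly $1$ to the expectation, and
$$\mathbb E[X]=3T,\qquad 0\le X\le 2m^{3/2}.\tag{1}$$

Run $\big\lceil \frac{2m^{3/2}}{\epsilon^2T}\ln\frac2\delta\big\rceil$ independent copies during the same two passes. By Lemma 1.2, one third of their average is an $(\epsilon,\delta)$-estimate of $T$. □

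**2.2. One pass with an edge-triangle oracle.** In this subsection and the next, we use the oracle as in [9], to skip every edge that lies in no triangle. The remaining graph $G'$ has the same $T$ triangles and has $m'\le\min\{m,3T\}$ edges. If no edge remains, we output the exact answer $0$, so we may assume $T\ge1$.

The next argument is essentially that of Pavan et al. [12], applied to $G'$. We include it for completeness and claim no novelty for it.

**Theorem 2.2.** *In the same stream model, given an exact edge-triangle oracle and an upper bound $\Delta$ on the degrees, an $(\epsilon,\delta)$-estimate of $T$ can be computed in one pass using $O(\epsilon^{-2}\Delta\log\frac2\delta)$ words.*

*Proof.* Run lines 1–2 on $G'$. Return $Y=2m'c$ if $w$ exists and $\{v,w\}$ arrives after $\{u,w\}$, and return $Y=0$ otherwise. This test needs one flag, cleared whenever either sample changes.

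A triangle whose edges arrive in the order $\{a,b\},\{a,b'\},\{b,b'\}$ is found exactly when $(u,v,w)=(a,b,b')$. This has probability $1/(2m'c)$, the reciprocal of the value then returned. Hence $\mathbb E[Y]=T$ and $0\le Y\le2m'\Delta\le6T\Delta$. By Lemma 1.2, $\lceil18\epsilon^{-2}\Delta\ln\frac2\delta\rceil$ copies suffice. □

**2.3. Two passes with an edge-triangle oracle.** The last bound, which [9] obtains from both oracles together, follows from (1).

**Theorem 2.3.** *In the same stream model, given an exact edge-triangle oracle and an upper bound $m$ on the number of edges, an $(\epsilon,\delta)$-estimate of $T$ can be computed in two passes using $O(\epsilon^{-2}\sqrt m\log\frac2\delta)$ words.*

*Proof.* Run Algorithm 1 on $G'$. By (1), we have $\mathbb E[X]=3T$ and $0\le X\le2m'\sqrt{m'}\le6T\sqrt m$. By Lemma 1.2, one third of the average of $\lceil6\epsilon^{-2}\sqrt m\ln\frac2\delta\rceil$ copies is an $(\epsilon,\delta)$-estimate of $T$. □

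## 3. Conclusion

For insertion-only streams with advance bounds on $m$ and $T$, the two-pass bound $\tilde O(\epsilon^{-2}m^{3/2}/T)$ follows from one fact: three sampled edges find any given corner with probability at least $1/(2m^{3/2})$. The edges are drawn without knowing any degree, and the one degree that the estimator needs is counted in the second pass. The sampler relies on each edge being inserted exactly once, so the argument does not cover streams with deletions, for which [7] gives a three-pass algorithm.
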